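# Ties and cycles in the Newton-min algorithm: the case of almost every matrix, symmetric or not

Claude

*Autonomous unpublished manuscript*

The Newton-min algorithm for the linear complementarity problem $0\le x\perp(Mx+q)\ge0$ moves between nodes, which are labelled by the subsets of $[\![1,n]\!]$. For a null set of vectors $q$, several subsets label the same node and the algorithm has ties to break. We ask whether these ties can be the only cause of cycling. We show that they cannot when $M$ lies outside an explicit algebraic hypersurface, and that almost every symmetric matrix lies outside it. For such a matrix, any cycle, however its ties are broken, is also a cycle for arbitrarily close vectors $q$ without ties. Some restriction on $M$ is necessary, even for $\mathbf P$-matrices of order 3. For the matrices outside the hypersurface, we also determine all the possible coincidences of nodes. The number of Newton-min maps that such a matrix generates without ties is the largest possible, and equals $(2+o(1))(n2^{n-1})^{n-1}/(n-1)!$. The previous estimate of this maximum for $\mathbf P$-matrices was $2^{\Theta(n^2)}$.

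**Keywords:** cycle, degeneracy, discriminantal arrangement, linear complementarity problem, Newton-min algorithm, $\mathbf{NM}$-matrix, symmetric matrix, unique-sink orientation.

**AMS Subject Classification (2020):** 15B99, 49M15, 52C35, 65K15, 90C33.

**Table of contents**

1. Introduction
2. Independent ties
3. Almost every symmetric matrix has independent ties
4. Cycles with and without ties
5. Counting nodes and Newton-min maps

Conclusion

References

## 1 Introduction

The *linear complementarity problem* [7] with data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$ asks for a vector $x\in\mathbb R^n$ such that

$$\mathrm{LCP}(M,q):\qquad 0\le x\perp(Mx+q)\ge0 .$$

We write $M_{IJ}$ for the submatrix with rows in $I$ and columns in $J$, and $I^c$ for the complement of $I$ in $[\![1,n]\!]:=\{1,\dots,n\}$. The space of symmetric matrices of order $n$ is $\mathbb S^n$. The matrix of a problem is always taken *nondegenerate*: $\det M_{II}\ne0$ for all $I$, with $\det M_{\varnothing\varnothing}:=1$. It is a *$\mathbf P$-matrix* when all these minors are positive.

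**Definition 1.1 (node, tie)** The *node* $x^{(I)}$ labelled by $I\subset[\![1,n]\!]$ is the unique solution to $x_{I^c}=0$ and $(Mx+q)_I=0$. We set
$$w^{(I)}:=Mx^{(I)}+q,\qquad z^{(I)}:=x^{(I)}-w^{(I)} .$$
These vectors are linear in $q$, and we write $z^{(I)}(q)$ when this matters. For $x\in\mathbb R^n$, let
$$\mathcal S(x):=\{i:x_i>(Mx+q)_i\},\qquad \mathcal T(x):=\{i:x_i=(Mx+q)_i\}.$$
The elements of $\mathcal T(x)$ are the *ties* at $x$. A set $J$ is *admissible* at $x$ if $\mathcal S(x)\subset J\subset\mathcal S(x)\cup\mathcal T(x)$. □

The *Newton-min algorithm*, also called the primal-dual active set method [12], replaces $x$ by $x^{(\mathcal S(x))}$. Leaving the ties out of the selected set is only a convention. We therefore also consider the *relaxed* algorithm, which may replace $x$ by $x^{(J)}$ for any $J$ admissible at $x$.

**Definition 1.2 (run, cycle)** A *run* is a sequence $(I_1,\dots,I_{p+1})$ such that the nodes $x^{(I_1)},\dots,x^{(I_p)}$ are pairwise distinct and $I_{t+1}$ is admissible at $x^{(I_t)}$ for $t\in[\![1,p]\!]$. It is *plain* if $I_{t+1}=\mathcal S(x^{(I_t)})$ for all these $t$. It is a *$p$-cycle* if $p\ge2$ and $I_{p+1}=I_1$. □

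Any cycle of distinct nodes has this form, once each node is labelled by the set selected at its predecessor.

Ben Gharbia and Gilbert [4, 5] proved that $M$ is a $\mathbf P$-matrix if and only if no $q$ yields a plain 2-cycle. Longer cycles do occur for $\mathbf P$-matrices of order $n\ge3$, though not for $n\le2$ [3]. The paper [5] was written because [4] had overlooked that two sets may label the same node. It introduces the set $\mathcal Q(M)$ of the vectors $q$ for which the $2^n$ nodes are distinct, and shows that this set is open and dense. Its authors then set this density aside, since they see no use for it in their proofs.

This suggests the following question. *If the algorithm cycles for some $q$, does it also cycle for some $q\in\mathcal Q(M)$?* Density does not settle the matter. A cycle may meet ties at several nodes, and one perturbation of $q$ has to resolve all of them in the required directions.

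To state the answer, consider three classes of nondegenerate matrices,
$$\mathbf{NM}^{\rm all}\subset\mathbf{NM}\subset\mathbf{NM}^{\rm gen}.$$
The class $\mathbf{NM}$ of [4, 5] consists of the matrices for which the Newton-min algorithm reaches a solution from any starting point and for any $q$. For $\mathbf{NM}^{\rm gen}$, this is only required when $q\in\mathcal Q(M)$. For $\mathbf{NM}^{\rm all}$, it is required of the relaxed algorithm, for any $q$ and any admissible choices.

We introduce the class $\mathbf{IT}$ of matrices with *independent ties*, which is the complement of an algebraic hypersurface, and prove the following.

- For any $M_0\in\mathbb R^{n\times n}$ and almost every $S\in\mathbb S^n$, there holds $M_0+S\in\mathbf{IT}$ (theorem 3.2). This is the main result.
- For $M\in\mathbf{IT}$, every run is a plain run for some $q\in\mathcal Q(M)$. The three classes above therefore coincide on $\mathbf{IT}$ (theorem 4.1).
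- They do not coincide everywhere (counter-example 4.2 and proposition 4.3).
- For $M\in\mathbf{IT}$, a dimension count describes all the possible coincidences of nodes (theorem 5.1). This gives the possible numbers of nodes and the asymptotic number of Newton-min maps (corollary 5.2 and theorem 5.3).

Let us place these results in the literature. Borzechowski and Weber [6; lemma 17, corollary 18] showed, for P-matroids, that degeneracy occurs on disjoint faces of the cube of index sets. They also showed that these faces can be oriented independently, the outcome being an abstract unique-sink orientation. Our question is whether independent choices can be realized by a vector $q$, with $M$ unchanged.

The complement of $\mathcal Q(M)$ is a union of hyperplanes spanned by columns of $M$ and of the identity. It is thus part of a *discriminantal arrangement*. The generic structure of these arrangements was found by Crapo [9] and by Athanasiadis [1], who proved a conjecture of Bayer and Brandt [2]. For a generic *nonsymmetric* matrix, property (iv) of proposition 2.3 and theorem 5.1 can be derived from their work. That work does not cover symmetric matrices, which are those of bound constrained quadratic optimization. Indeed, for $n\ge3$ no symmetric matrix is generic in their sense (remark 3.3). To our knowledge, the symmetric case and the consequences for the algorithm are new.

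Finally, Foniok, Gärtner, Klaus, and Sprecher [11; theorem 3.9] proved that the largest number of unique-sink orientations generated by one $\mathbf P$-matrix is $2^{\Theta(n^2)}$. Theorem 5.3 replaces this estimate by an asymptotic formula, and shows that almost every symmetric positive definite matrix attains the maximum.

Section 2 defines $\mathbf{IT}$ and characterizes it. Section 3 contains the main result. Its consequences for cycles are drawn in section 4, and those for counting in section 5.

## 2 Independent ties

We view the subsets of $[\![1,n]\!]$ as the vertices of a cube. For disjoint sets $B$ and $T$, the set
$$F=[B,B\cup T]:=\{I:B\subset I\subset B\cup T\}$$
is a *face*, with *directions* $T$ and dimension $\dim F:=|T|$. An *edge* is a face of dimension 1. There are $N:=n2^{n-1}$ edges. The smallest face containing given faces is denoted by $\langle\,\cdot\,\rangle$.

With the face $F$, we associate the subspace
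$$Y_F:=\{y\in\mathbb R^n:\ y_{(B\cup T)^c}=0,\ (M^{\mathsf T}y)_B=0\}.$$
Since $M_{BB}$ is nonsingular, the map $y\mapsto y_T$ is a bijection from $Y_F$ onto $\mathbb R^T$. Hence $\dim Y_F=\dim F$. Clearly, $F\subset F'$ implies $Y_F\subset Y_{F'}$.

The *normal* of an edge $e=[B,I]$, with $I=B\cup\{j\}$, is the vector $y_e\in Y_e$ whose $j$th component is 1. It satisfies
$$(y_e)_B^{\mathsf T}=-M_{\{j\}B}M_{BB}^{-1},\qquad (M^{\mathsf T}y_e)_j=\frac{\det M_{II}}{\det M_{BB}} .$$
Multiplying $w=Mx+q$ by $y_e^{\mathsf T}$ at the two ends of $e$ gives
$$z^{(B)}_j=-w_j^{(B)}=-y_e^{\mathsf T}q,\qquad z^{(I)}_j=x_j^{(I)}=-\frac{\det M_{BB}}{\det M_{II}}\;y_e^{\mathsf T}q. \tag{2.1}$$

The *fiber* of a node $x$ is the set $F(x):=\{I:x^{(I)}=x\}$.

**Lemma 2.1 (fibers)** *Let $M$ be nondegenerate, $q\in\mathbb R^n$, and $F$ be a face.*

1) *The fiber of a node $x$ is a face, with directions $\mathcal T(x)$.*
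2) *For $I\in F$, the normals of the edges of $F$ that contain $I$ form a basis of $Y_F$.*
3) *The face $F$ is contained in a fiber if and only if $q\perp Y_F$.*

PROOF. 1) Let $B$ be the support of $x$. The vector $Mx+q$ vanishes exactly on $B\cup\mathcal T(x)$. Hence $x=x^{(I)}$ if and only if $B\subset I\subset B\cup\mathcal T(x)$.

2) If $z^{(I)}=0$, then $x^{(I)}=w^{(I)}=0$ and $q=0$. The $n$ linear forms $q\mapsto z_j^{(I)}(q)$ are therefore independent. By (2.1), so are the normals of the $n$ edges containing $I$. Among these edges, $\dim F$ lie in $F$, and their normals are in $Y_F$.

3) Let $I\in F$ and let $T$ be the directions of $F$. By point 1, $F\subset F(x^{(I)})$ if and only if $z^{(I)}_T=0$. By (2.1) and point 2, this means $q\perp Y_F$. □

In particular, $\mathcal Q(M)$ is the complement of the hyperplanes $y_e^\perp$. It is also the set of the $q$'s for which no node has a tie.

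**Definition 2.2 (independent ties)** A matrix $M$ has *independent ties*, written $M\in\mathbf{IT}$, if it is nondegenerate and, for every $q$, the sum of the subspaces $Y_{F(x)}$ over the distinct nodes $x$ is direct. □

A set of edges is called *dependent* if the family of its normals is linearly dependent. A *circuit* is a minimal dependent set. A set $E$ of edges is *loose* if every face $G$ contains at most $\dim G$ edges of $E$. Looseness does not depend on $M$. A set that is not loose is dependent, because $\dim Y_G=\dim G$.

**Proposition 2.3 (characterizations of IT)** *For a nondegenerate matrix $M$, the following conditions are equivalent:*

(i) *$M\in\mathbf{IT}$,*

(ii) *for any $q$, any sets $I_1,\dots,I_p$ labelling pairwise distinct nodes, and any sets $J_t$ admissible at $x^{(I_t)}$, there are vectors $q'\in\mathcal Q(M)$ arbitrarily close to $q$ such that $J_t=\{j:z_j^{(I_t)}(q')>0\}$ for all $t$,*

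(iii) *if $C$ is a circuit and $q\perp y_e$ for all $e\in C$, then the edges of $C$ lie in a single fiber,*

(iv) *no loose set of edges is dependent.*

PROOF. [(i) ⇒ (ii)] Consider the linear forms $z_j^{(I_t)}(\cdot)$, for $t\in[\![1,p]\!]$ and $j\in\mathcal T(x^{(I_t)})$. They are independent by (i), (2.1), and lemma 2.1. There is thus a vector $d$ at which each of them is positive if $j\in J_t$ and negative otherwise. For small $\varepsilon>0$, the vector $z^{(I_t)}(q+\varepsilon d)$ is then positive on $J_t$ and negative on $J_t^c$, for all $t$. These strict inequalities also hold at the nearby points of the dense set $\mathcal Q(M)$.

[(ii) ⇒ (i)] Suppose that the sum is not direct for some $q$, and choose one label $I_t$ for each node. The forms just considered satisfy a nontrivial relation $\sum c_{tj}z_j^{(I_t)}(\cdot)=0$. Define $J_t$ by adding to $\mathcal S(x^{(I_t)})$ the ties $j$ with $c_{tj}>0$. At a vector $q'$ given by (ii), every term with $c_{tj}\ne0$ is positive, which is impossible.

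[(i) ⇒ (iii)] Each edge of $C$ lies in a fiber, by lemma 2.1. Group the terms of the linear relation of $C$ according to these fibers. By (i), each group sums to zero. By the minimality of $C$, there is only one group.

[(iii) ⇒ (iv)] Let $C$ be a circuit. By (iii) and lemma 2.1, any $q$ orthogonal to its normals is orthogonal to $Y_{\langle C\rangle}$. These normals therefore span $Y_{\langle C\rangle}$, so that $|C|=\dim\langle C\rangle+1$. Hence a loose set contains no circuit.

[(iv) ⇒ (i)] Fix $q$. In each fiber $F(x)$, choose edges whose normals form a basis of $Y_{F(x)}$. If the sum is not direct, the chosen edges contain a circuit $C$. By (iv), some face $G$ contains more than $\dim G$ edges of $C$. These edges are dependent, so they make up all of $C$. The normals of $C$ have rank $|C|-1\ge\dim G$, hence they span $Y_G$. Then $q\perp Y_G$, and $G$ lies in one fiber. This is a contradiction, since the edges chosen in one fiber are independent. □

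For $e=[B,B\cup\{j\}]$, the entries of $\hat y_e:=(\det M_{BB})\,y_e$ are homogeneous polynomials of degree $|B|$ in $M$. By (iv),
$$\mathbf{IT}=\{M:\Delta(M)\ne0\},\qquad 
\Delta(M):=\prod_{I}\det M_{II}\ \prod_{E\text{ loose}}\det\big(\hat y_e^{\mathsf T}\hat y_{e'}\big)_{e,e'\in E}. \tag{2.2}$$
The polynomial $\Delta$ is homogeneous. It remains to see that it is not zero.

## 3 Almost every symmetric matrix has independent ties

The proof verifies condition (iii) by differentiating two identities in turn. The first one expresses that a circuit persists when $M$ varies. It implies that the objective $\frac12x^{\mathsf T}Mx+q^{\mathsf T}x$ takes the same value at all the nodes of the circuit, which is the second identity.

The next lemma isolates the linear algebra. Its first point is a variant of Cartan's lemma. By a *quadratic*, we mean a polynomial of degree at most 2 on $\mathbb R^n$.

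**Lemma 3.1 (derivatives of quadratics at a few points)** *Let $x_1,\dots,x_\ell$ and $y_1,\dots,y_\ell$ be in $\mathbb R^n$. Suppose that $\sum_ry_r=0$ and that, up to a factor, this is the only linear relation between the $y_r$'s. Suppose also that*
$$\sum_{r}y_r^{\mathsf T}\nabla p(x_r)=0\qquad\text{for every quadratic }p. \tag{3.1}$$

1) *All the differences $x_r-x_s$ lie in the span of the $y_r$'s.*
2) *If, in addition, every quadratic $p$ satisfying $y_r^{\mathsf T}\nabla p(x_r)=0$ for all $r$ is constant on $\{x_1,\dots,x_\ell\}$, then $x_1=\dots=x_\ell$.*

PROOF. Let $X$ be the set of the distinct points $x_r$, and let $m:=|X|$. For $u\in X$, let $\eta_u$ be the sum of the $y_r$'s such that $x_r=u$. Up to a factor, the only relation between the $\eta_u$'s is $\sum_u\eta_u=0$. Their span $H$ has thus dimension $m-1$, and no $\eta_u$ vanishes if $m\ge2$.

1) Let $h\perp H$ and $a\in\mathbb R^n$. For $p(\xi)=(a^{\mathsf T}\xi)(h^{\mathsf T}\xi)$, identity (3.1) reads $\sum_u(h^{\mathsf T}u)(a^{\mathsf T}\eta_u)=0$. Since $a$ is arbitrary, $\sum_u(h^{\mathsf T}u)\,\eta_u=0$. Hence $h^{\mathsf T}u$ does not depend on $u\in X$. This shows that
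$$v-u\in H\qquad\text{for all }u,v\in X, \tag{3.2}$$
which implies point 1.

2) Let $p$ be a quadratic. By (3.1), the numbers $y_r^{\mathsf T}\nabla p(x_r)$ satisfy the only relation between the $y_r$'s. There is thus a vector $a_p$ such that
$$y_r^{\mathsf T}a_p=y_r^{\mathsf T}\nabla p(x_r)\qquad\text{for all }r. \tag{3.3}$$
By the additional assumption, $p(\xi)-a_p^{\mathsf T}\xi$ is constant on $X$. So every quadratic agrees on $X$ with an affine function.

The restrictions to $X$ of the affine functions are therefore closed under multiplication. They include the constants and separate the points, so they include every function on $X$. In particular, for each $u\in X$, some affine function $f_u$ equals 1 at $u$ and 0 on $X\setminus\{u\}$. The points of $X$ are then affinely independent. By (3.2) and $\dim H=m-1$, their differences span $H$.

Suppose that $m\ge2$. Fix $u\in X$ and write $\eta_u=\sum_{v\ne u}c_v(v-u)$. For $v\ne u$, the quadratic $p=f_uf_v$ vanishes on $X$. Hence $a_p^{\mathsf T}\xi$ is constant on $X$, that is, $a_p\perp H$. Summing (3.3) over the indices $r$ with $x_r=u$ gives
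$$0=\eta_u^{\mathsf T}a_p=\eta_u^{\mathsf T}\nabla p(u)=\eta_u^{\mathsf T}\nabla f_v=c_v .$$
Thus $\eta_u=0$, a contradiction. □

**Theorem 3.2 (genericity of independent ties)** *For any $M_0\in\mathbb R^{n\times n}$, the matrices $S\in\mathbb S^n$ such that $M_0+S\notin\mathbf{IT}$ form a proper algebraic subset of $\mathbb S^n$. In particular, $\mathbf{IT}$ is open and of full measure in $\mathbb R^{n\times n}$, and so is $\mathbf{IT}\cap\mathbb S^n$ in $\mathbb S^n$.*

PROOF. Since $\Delta$ is homogeneous, the terms of degree $\deg\Delta$ in the polynomial $S\mapsto\Delta(M_0+S)$ sum to $\Delta(S)$. By (2.2), it is therefore enough to find one symmetric matrix in $\mathbf{IT}$.

Let $U$ be the set of nondegenerate symmetric matrices at which, for every set of edges, the rank of the normals is the largest one attained by a nondegenerate symmetric matrix. Each of these finitely many conditions holds outside a proper algebraic subset of $\mathbb S^n$. Hence $U$ is nonempty. It is open in $\mathbb S^n$, and all its matrices have the same circuits. We show that they satisfy condition (iii) of proposition 2.3.

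1) [Setting] Let $C=\{e_1,\dots,e_\ell\}$ be one of these circuits, with $e_r=[B_r,B_r\cup\{j_r\}]$. On $U\times\mathbb R^n$, consider the smooth functions of $(M,q)$
$$x_r:=x^{(B_r)},\qquad g_r:=y_{e_r}^{\mathsf T}q=w^{(B_r)}_{j_r},\qquad \varphi_r:=q^{\mathsf T}x_r=-q_{B_r}^{\mathsf T}M_{B_rB_r}^{-1}q_{B_r}.$$
Let
$$V:=\{(M,q)\in U\times\mathbb R^n:\ g_1=\dots=g_{\ell-1}=0\}.$$
The gradients of $g_1,\dots,g_{\ell-1}$ with respect to $q$ are independent. So $V$ is a submanifold, and its tangent space is the common kernel of $dg_1,\dots,dg_{\ell-1}$. Since $C$ is a circuit at every matrix of $U$, the function $g_\ell$ also vanishes on $V$. We have to show that $x_1=\dots=x_\ell$ on $V$.

2) [Derivatives] Identify a direction $(A,b)\in\mathbb S^n\times\mathbb R^n$ with the quadratic $p(\xi)=\frac12\xi^{\mathsf T}A\xi+b^{\mathsf T}\xi$. Then
$$dg_r\cdot(A,b)=y_{e_r}^{\mathsf T}\nabla p(x_r),\qquad d\varphi_r\cdot(A,b)=2\,p(x_r). \tag{3.4}$$
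To get the first formula, differentiate $w=Mx+q$ at the node labelled by $B_r$. This gives $w'=Mx'+Ax_r+b$, where $x'$ vanishes outside $B_r$ and $w'$ vanishes on $B_r$. Hence $y_{e_r}^{\mathsf T}Mx'=0$ and $y_{e_r}^{\mathsf T}w'=w'_{j_r}$, as required. The second formula uses the symmetry of $M$: differentiating the last expression of $\varphi_r$ yields $2b^{\mathsf T}x_r+x_r^{\mathsf T}Ax_r$.

3) [First identity] Fix $(M,q)\in V$. Choose nonzero multiples $y_r$ of the $y_{e_r}$ such that $\sum_ry_r=0$. Let $p$ be a quadratic, whose constant term plays no role. Choose $a$ such that $y_r^{\mathsf T}a=y_r^{\mathsf T}\nabla p(x_r)$ for $r<\ell$.

By (3.4), the direction $p(\xi)-a^{\mathsf T}\xi$ is tangent to $V$. Since $g_\ell$ vanishes on $V$, the equality $y_r^{\mathsf T}a=y_r^{\mathsf T}\nabla p(x_r)$ also holds for $r=\ell$. Summing over $r$ gives (3.1).

By point 1 of lemma 3.1, the differences $x_r-x_s$ lie in the span of the $y_r$'s, which is orthogonal to $q$. As $(M,q)$ was arbitrary in $V$,
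$$\varphi_1=\dots=\varphi_\ell\qquad\text{on }V. \tag{3.5}$$

4) [Second identity] Fix again $(M,q)\in V$. Let $p$ be a quadratic such that $y_r^{\mathsf T}\nabla p(x_r)=0$ for all $r$. By (3.4), it defines a direction tangent to $V$. Differentiating (3.5) in this direction gives $p(x_1)=\dots=p(x_\ell)$. Point 2 of lemma 3.1 now shows that $x_1=\dots=x_\ell$. □

**Remark 3.3 (symmetry does create dependencies)** Let $n\ge3$ and let $e^1,\dots,e^n$ be the canonical basis of $\mathbb R^n$. For $i\in\{1,2,3\}$, consider the subspace spanned by $Me^i,e^i,e^4,\dots,e^n$. These three subspaces are respectively orthogonal to
$$M_{31}e^2-M_{21}e^3,\qquad M_{12}e^3-M_{32}e^1,\qquad M_{23}e^1-M_{13}e^2 .$$
The three vectors are independent for a generic matrix, but their sum vanishes for every symmetric one. For $n=3$ and $M$ positive definite, this is the concurrence of the altitudes of a spherical triangle.

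The analogue of theorem 3.2 for *all* the hyperplanes spanned by columns of $M$ and of the identity is therefore false. The hyperplanes $y_e^\perp$ differ from these three in that their spanning columns never include both $e^i$ and $Me^i$. □

## 4 Cycles with and without ties

We first note that, for $J$ admissible at a node $x$,
$$x^{(J)}=x\quad\Longleftrightarrow\quad x\text{ solves }\mathrm{LCP}(M,q). \tag{4.1}$$
Indeed, if $x$ is a solution, then $\mathcal S(x)$ is its support and $J\in F(x)$. If $x_i<0$, then $i\notin J$ and $x^{(J)}_i=0$. If $(Mx+q)_i<0$, then $i\in J$ and $w^{(J)}_i=0$.

Since there are finitely many nodes, each of the classes $\mathbf{NM}^{\rm all}$, $\mathbf{NM}$, and $\mathbf{NM}^{\rm gen}$ is characterized by the absence of cycles of the corresponding kind.

**Theorem 4.1 (ties do not create cycles)** *Let $M\in\mathbf{IT}$. Any run for a vector $q\in\mathbb R^n$ is a plain run for vectors $q'\in\mathcal Q(M)$ arbitrarily close to $q$. Consequently,*

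1) *the same cycle lengths occur for the relaxed algorithm with $q\in\mathbb R^n$, for the Newton-min algorithm with $q\in\mathbb R^n$, and for the Newton-min algorithm with $q\in\mathcal Q(M)$,*
2) *$M$ belongs either to all or to none of the classes $\mathbf{NM}^{\rm all}$, $\mathbf{NM}$, and $\mathbf{NM}^{\rm gen}$,*
3) *if $M\in\mathbf{NM}$, the largest number of iterations needed to go from a node to a solution is the same in the three settings of point 1.*

*By theorem 3.2, these conclusions hold for almost every matrix and for almost every symmetric matrix.*

PROOF. Apply condition (ii) of proposition 2.3 with $J_t:=I_{t+1}$. The sets $I_1,\dots,I_p$ are distinct, so they label distinct nodes for $q'\in\mathcal Q(M)$. This proves the first claim, and points 1 and 2 follow.

For point 3, suppose that the relaxed algorithm visits successively $p$ nodes that are not solutions. They are distinct, since there is no cycle. They thus define a run, in which $I_{t+1}\ne I_t$ by (4.1). For $q'$, the first $p$ nodes of this run are not solutions either, again by (4.1). □

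The assumption $M\in\mathbf{IT}$ cannot be removed. The next matrix is the case $\alpha=1$ of a circulant family that is known to produce cycles for $\alpha>1$ [13, 3].

**Counter-example 4.2 (a cycle that needs its ties)** Consider the $\mathbf P$-matrix
$$M=\begin{pmatrix}1&0&1\\1&1&0\\0&1&1\end{pmatrix},$$
and read the indices modulo 3. We claim that $M\in\mathbf{NM}^{\rm gen}\setminus\mathbf{NM}$.

Take $q=-(1,1,1)^{\mathsf T}$. Then $Me^i+q=-e^{i-1}$, so that $\mathcal S(e^i)=\{i-1,i\}$. The node with this label is $e^{i-1}$. The Newton-min algorithm therefore makes the cycle $e^3\to e^2\to e^1\to e^3$, with one tie at each node.

Now take $q\in\mathcal Q(M)$ and set $b:=-q$. There holds $z^{(I)}_i=b_i-x^{(I)}_{i-1}$. Solving for the node shows that $z_i^{(I)}$ has the sign of
$$\begin{cases}b_i&\text{if } i-1\notin I,\\ b_i-b_{i-1}&\text{if } i-1\in I\text{ and } i+1\notin I,\\ b_i-b_{i-1}+b_{i+1}&\text{if } i-1\in I\text{ and } i+1\in I.\end{cases}$$
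These numbers are nonzero. For some $i$, the three of them have the same sign. Indeed, if the components of $b$ have a common sign, take $i$ maximizing $|b_i|$. Otherwise, take $i$ such that $b_{i-1}$ is the component whose sign differs from the other two.

This index $i$ belongs either to all or to none of the selected sets. After eliminating $x_i$, a cycle would become a cycle for a $\mathbf P$-matrix of order 2, namely a Schur complement or a principal submatrix of $M$. There is no such cycle [3]. □

The next proposition shows that the exceptional matrices are numerous enough to separate the symmetric positive definite cone. The hypersurface $\{\Delta=0\}$ can thus not be replaced in theorem 4.1 by an algebraic set of smaller dimension.

**Proposition 4.3 (the exceptional matrices)** *In the space of nondegenerate matrices, $\mathbf{NM}^{\rm all}$ is open, $\mathbf{NM}^{\rm gen}$ is closed, and the boundary of $\mathbf{NM}$ is contained in $\{\Delta=0\}$. For $n\ge3$, removing $\mathbf{NM}^{\rm gen}\setminus\mathbf{NM}^{\rm all}$ disconnects the cone of symmetric positive definite matrices.*

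PROOF. [$\mathbf{NM}^{\rm gen}$ is closed] A cycle with $q\in\mathcal Q(M)$ is described by strict inequalities, which persist when $M$ is perturbed.

[$\mathbf{NM}^{\rm all}$ is open] Let $M_k\to M$, all these matrices being nondegenerate, and suppose that there is a cycle for $(M_k,q_k)$. Passing to a subsequence, we can assume that it is the same cycle $(I_1,\dots,I_p,I_1)$ for all $k$. Let $G=[B,B\cup T]$ be the smallest face containing its sets.

For any nondegenerate matrix, $\mathbb R^n$ is the direct sum of $Y_G^\perp$ and of the space of vectors supported in $T$. Let $d_k$ be the component of $q_k$ in the latter space, for the matrix $M_k$. It is nonzero, because $G$ is not contained in a fiber. Replacing $q_k$ by $d_k$ does not change $z^{(I)}_T$ for $I\in G$.

Let $d$ be a cluster point of $d_k/\|d_k\|$. For the matrix $M$, the vector $z^{(I_t)}(d)$ is nonnegative on $T\cap I_{t+1}$ and nonpositive on $T\setminus I_{t+1}$. Set
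$$\bar q:=-M\mathbf 1_B+\mathbf 1_{(B\cup T)^c},$$
where $\mathbf 1_K$ is the indicator vector of $K$. For all $I\in G$, there holds $z^{(I)}(\bar q)=\mathbf 1_B-\mathbf 1_{(B\cup T)^c}$. Hence, for $q:=d+\rho\bar q$ with $\rho$ large, each $I_{t+1}$ is admissible at $x^{(I_t)}$.

Since $\bar q\in Y_G^\perp$ and $d\notin Y_G^\perp$, the nodes $x^{(I_t)}$ are not all equal. By (4.1), none of them is a solution. The relaxed algorithm can visit them forever, so that $M\notin\mathbf{NM}^{\rm all}$.

[Boundary] By theorem 4.1 and the two previous points, $\mathbf{NM}\cap\mathbf{IT}$ is both open and closed in the open set $\mathbf{IT}$.

[Separation] The identity matrix is in $\mathbf{NM}^{\rm all}$, since any admissible set at a node labels the solution. Consider next the positive definite example used in [10]:
$$M=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad q=\begin{pmatrix}-2\\-1\\3\end{pmatrix}.$$
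One computes
$$z^{(\varnothing)}=(2,1,-3),\qquad z^{(\{1,2\})}=\tfrac1{11}(13,-6,2),\qquad z^{(\{1,3\})}=-\tfrac13(1,2,2).$$
The cycle $\varnothing\to\{1,2\}\to\{1,3\}\to\varnothing$ has no tie, so it persists for nearby vectors in $\mathcal Q(M)$. For $n>3$, complete $M$ by an identity block and $q$ by ones. In both cases, $M\notin\mathbf{NM}^{\rm gen}$.

The cone deprived of $\mathbf{NM}^{\rm gen}\setminus\mathbf{NM}^{\rm all}$ is thus the union of two disjoint nonempty open sets: its part inside $\mathbf{NM}^{\rm all}$ and its part outside $\mathbf{NM}^{\rm gen}$. □

## 5 Counting nodes and Newton-min maps

The fibers partition the cube into faces. For $M\in\mathbf{IT}$, the partitions that occur do not depend on $M$.

**Theorem 5.1 (possible coincidences of nodes)** *Let $M\in\mathbf{IT}$, and let $F_1,\dots,F_m$ be distinct faces with dimensions $d_t\ge1$, where $m\ge0$. The following conditions are equivalent:*

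(i) *for some $q$, the fibers of positive dimension are exactly $F_1,\dots,F_m$,*

(ii) *for every $K\subset[\![1,m]\!]$ with $|K|\ge2$, there holds $\dim\langle F_t:t\in K\rangle>\sum_{t\in K}d_t$.*

*When they hold, the vectors $q$ of* (i) *form a dense open subset of a subspace of codimension $\sum_td_t$.*

PROOF. [(i) ⇒ (ii)] Let $G:=\langle F_t:t\in K\rangle$. The subspace $Y_G$ contains the direct sum of the $Y_{F_t}$, $t\in K$. If these two subspaces were equal, we would have $q\perp Y_G$, and $G$ would lie in one fiber. This is impossible when $|K|\ge2$.

[(ii) ⇒ (i)] Two faces that meet span a face whose dimension is at most the sum of theirs. The $F_t$'s are therefore pairwise disjoint. Let $E_t$ be the set of the $d_t$ edges of $F_t$ at one of its vertices, and let $E:=\bigcup_tE_t$.

Consider a face $G$. Let $k_t$ be the number of edges of $E_t$ in $G$, and let $K:=\{t:k_t>0\}$. For $t\in K$, the face $F_t$ meets $G$ and has at most $d_t-k_t$ directions that are not directions of $G$. Hence
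$$\dim\langle F_t:t\in K\rangle\le\dim G+\sum_{t\in K}(d_t-k_t).$$
If $|K|\ge2$, condition (ii) gives $\sum_tk_t<\dim G$. If $K=\{t\}$, then $k_t\le\dim G$, and equality forces $G\subset F_t$. It follows that $E$ is loose, and that $E\cup\{e\}$ is loose for any edge $e$ lying in no $F_t$.

By proposition 2.3, the subspace $L:=(\sum_tY_{F_t})^\perp$ has codimension $\sum_td_t$, and it is not contained in $y_e^\perp$ for any such $e$. Take $q\in L$ outside these finitely many hyperplanes. The edges contained in a fiber are then exactly those of the $F_t$'s. Since the fibers are faces, hence connected, and the $F_t$'s are disjoint, (i) holds. Conversely, any $q$ as in (i) lies in $L$ and outside these hyperplanes. □

**Corollary 5.2 (number of nodes)** *Let $M\in\mathbf{IT}$. As $q$ ranges over $\mathbb R^n\setminus\{0\}$, the number of distinct nodes takes exactly the values*
$$2^n-\sum_{t=1}^m(2^{d_t}-1),\qquad\text{where } m\ge0,\ \ d_t\ge1,\ \ \sum_td_t\le n-1 .$$
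*The smallest of them is $2^{n-1}+1$.*

PROOF. A fiber of dimension $d_t$ merges $2^{d_t}$ labels into one node. A nonzero $q$ is orthogonal to a direct sum of dimension $\sum_td_t$, so that $\sum_td_t\le n-1$.

Conversely, given such integers, choose disjoint nonempty sets $T_1,\dots,T_{m+1}$ with $|T_t|=d_t$ for $t\le m$. Set $F_t:=[T_{t+1},T_{t+1}\cup T_t]$. Let $|K|\ge2$ and $s:=\max K$. The directions of $\langle F_t:t\in K\rangle$ include the $T_t$ for $t\in K$. They also include $T_{s+1}$, which is contained in every set of $F_s$ and is disjoint from every set of $F_t$ for $t<s$. Theorem 5.1 then provides a suitable $q$, which is nonzero since the whole cube is not a fiber.

The last claim follows from $\sum_t(2^{d_t}-1)\le2^{\sum_td_t}-1$. □

For $q\in\mathcal Q(M)$, the algorithm is described by the *Newton-min map* $I\mapsto\mathcal S(x^{(I)})$. Let $u(M)$ be the number of distinct maps obtained as $q$ ranges over $\mathcal Q(M)$. By (2.1), the map determines the signs of the $y_e^{\mathsf T}q$, and conversely. So $u(M)$ is the number of connected components, or *chambers*, of $\mathcal Q(M)$. For a $\mathbf P$-matrix, it is also the number of orientations of the cube, in the sense of Stickney and Watson [15], that $M$ generates. This is the quantity studied in [11; section 3.4].

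We use three classical facts on a family of $N\ge1$ linear hyperplanes of $\mathbb R^n$. Let $\mu(X)$ be the Möbius function of their intersection lattice, taken from $\mathbb R^n$ to the intersection $X$.

- The number of chambers is $\sum_X|\mu(X)|$ [16].
- There hold $(-1)^{\operatorname{codim}X}\mu(X)\ge1$ and $\sum_X\mu(X)=0$ [14].
- The number of chambers is at most $2\sum_{k=0}^{n-1}\binom{N-1}{k}$ [8].

**Theorem 5.3 (number of Newton-min maps)** *The number $u(M)$ has the same value $u_n$ for all the matrices $M\in\mathbf{IT}$ of order $n$, and $u(M)\le u_n$ for every nondegenerate matrix of that order. As $n\to\infty$,*
$$u_n=(2+o(1))\,\frac{(n2^{n-1})^{n-1}}{(n-1)!}.$$
*In particular, $u_n$ is the largest number of orientations generated by one $\mathbf P$-matrix, and almost every symmetric positive definite matrix attains it.*

PROOF. For $M\in\mathbf{IT}$, the independent sets of edges are the loose ones. The intersection lattice, and with it $u(M)$, is therefore the same for all these matrices.

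For an arbitrary nondegenerate $M$, pick one vector $q$ in each chamber. The signs of the $y_e^{\mathsf T}q$ persist for nearby matrices, and some of these are in $\mathbf{IT}$. Hence $u(M)\le u_n$. The last claim of the theorem then follows from theorem 3.2.

Since $n^2/N\to0$, the third fact gives $u_n\le(2+o(1))N^{n-1}/(n-1)!$.

By the first two facts, the intersections of even and of odd codimension contribute equally to $u_n$. So $u_n$ is at least twice the number of intersections that are lines. Call a set of $n-1$ edges *good* if, for each $k\in[\![2,n-1]\!]$, no $k$ of them lie in a face of dimension $k$. By theorem 5.1, a good set is exactly the set of fibers of positive dimension for the nonzero vectors of some such line. Distinct good sets thus give distinct lines.

Draw $n-1$ edges uniformly and independently. There are $\binom nk2^{n-k}$ faces of dimension $k$, each with $k2^{k-1}$ edges. A repeated edge is covered by the case $k=2$. The probability of not obtaining a good set is therefore at most
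$$\sum_{k=2}^{n-1}\binom{n-1}{k}\binom nk2^{n-k}\Big(\frac{k2^{k-1}}{N}\Big)^{k}\le\sum_{k=2}^{n-1}\binom nk^2\,2^{-(k-1)(n-k)} .$$
With $h:=\min(k,n-k)\ge1$, there hold $\binom nk\le n^h$ and $(k-1)(n-k)\ge hn/4$. Each term is thus at most $(n^22^{-n/4})^h$, and for large $n$ the sum is at most $n^32^{-n/4}$. There are consequently $(1-o(1))N^{n-1}/(n-1)!$ good sets, which gives the lower bound. □

## Conclusion

Assuming that all the nodes are distinct loses no cycle of the Newton-min algorithm, of any length and under any tie-breaking rule, provided $M$ has independent ties. This holds for almost every matrix and for almost every symmetric matrix. For other matrices the assumption can hide every cycle, as a $\mathbf P$-matrix of order 3 shows.

The proof of theorem 3.2 lets all the entries of a symmetric matrix vary, so it does not cover matrices with a prescribed pattern of zeros. A diagonal matrix of order $n\ge2$, for instance, never has independent ties. We do not know whether $\mathbf{NM}$ and $\mathbf{NM}^{\rm gen}$ agree for almost every matrix with a given pattern.
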